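# Which TBoxes Make Abduction Hard? A Trichotomy for Signature-Based ABox Abduction under Repair Semantics in $\mathcal{EL}_\bot$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Signature-based ABox abduction asks for facts over given concept, role and individual names whose addition makes an observation follow from a knowledge base. For inconsistent $\mathcal{EL}_\bot$ knowledge bases, existence of such a hypothesis is known to be NP-complete under brave semantics and $\Sigma_2^P$-complete under AR semantics, in combined complexity. We determine the complexity for every fixed satisfiable $\mathcal{EL}_\bot$ TBox, with instance queries as observations and with an optional bound on the number of new conflicts. It depends only on the possible sizes of conflicts. If all conflicts are singletons, the problem is in P. If larger conflicts exist but their size is bounded, it is NP-complete for brave and $\Sigma_2^P$-complete for AR semantics. If their size is unbounded, the same holds for plain existence, but under both semantics the problem is $\Sigma_2^P$-complete when new conflicts are forbidden and $\mathrm{NP}^{\mathrm{PP}}$-complete when their number is bounded in binary. All lower bounds hold in data complexity for atomic observations, after adding fixed axioms that derive the observed concept and leave the conflicts unchanged.

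## 1 Introduction

When a description logic knowledge base (KB) fails to entail an expected *observation*, ABox abduction explains the failure by a *hypothesis*: a set of facts that would supply the entailment. The observation itself is usually an uninformative hypothesis, so one often prescribes the signature from which hypotheses are built [7, 15].

If the data contradicts the TBox, classical entailment is of no use for this task. Repair semantics reason instead with the maximal consistent subsets of the data. Brave semantics [6] accepts what follows from one of them, and AR semantics [16] accepts what follows from all. A hypothesis may now contradict existing facts, and the number of conflicts it creates becomes a measure of its quality.

Missing entailments over inconsistent KBs were studied by Du et al. [9] and Bienvenu et al. [4]. Our starting point is a theorem of Haak, Koopmann, Mahmood and Turhan [12, Section 4.2]. It states that in $\mathcal{EL}_\bot$, existence of a hypothesis over a given signature is NP-complete for brave and $\Sigma_2^P$-complete for AR semantics. These authors extended their analysis in [13]. In [14, Theorem 10] they showed that the problem is $\Sigma_2^P$-complete under both semantics if hypotheses must be *conflict-confining*, that is, create no conflict.

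These theorems concern combined complexity, where a reduction may write a formula into the TBox. They do not tell us how hard abduction is for a given ontology. Data complexity and more expressive observations are both proposed as future work in [12].

We strengthen both theorems to a classification of all satisfiable $\mathcal{EL}_\bot$ TBoxes (Theorem 5 and Table 1). There are three main findings.

- The lower bounds of [12] hold for **every** TBox that admits a conflict with at least two assertions (Section 5). All other TBoxes give a polynomial-time problem.
- The brave lower bound of [14] holds for **every** TBox with conflicts of unbounded size (Section 6). For all other TBoxes the problem is in NP.
- Allowing at most $k$ new conflicts generalises both problems. For binary $k$, this is $\mathrm{NP}^{\mathrm{PP}}$-complete for **every** TBox with conflicts of unbounded size, under both semantics (Section 6). For all other TBoxes the bound does not raise the complexity.

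In these statements the observation is an instance query given in the input. We also prove them in data complexity for atomic observations, the kind used in [12–14]. For this we add fixed axioms that derive the observed concept name and have no effect on conflicts.

The study of individual TBoxes follows Lutz and Wolter [19]. Our pumping argument refines the one by which Lutz and Sabellek [18] simulate reachability in $\mathcal{EL}$; we need to control all inconsistent subsets of the resulting ABox. We combine it with the switch of Fortune, Hopcroft and Wyllie [10] and with paths avoiding forbidden pairs [11]. For particular TBoxes, it is known that brave entailment is NP-hard in data complexity [3], and that an axiom $\exists r.A\sqsubseteq A$ makes counting minimal supports #P-hard [5].

## 2 Preliminaries

We refer to [2] for background on description logics. Hardness is under polynomial-time many-one reductions. The class PP contains NP and coNP, and it contains the problem of comparing a #P function with a binary number.

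### 2.1 The Description Logic $\mathcal{EL}_\bot$

Concepts are built from concept names, $\top$ and $\bot$ using $C\sqcap D$ and $\exists r.C$. A TBox is a finite set of inclusions $C\sqsubseteq D$. An ABox is a finite set of assertions $A(a)$ and $r(a,b)$, where $A$ is a concept name. A *Boolean instance query* (BIQ) has the form $C(a)$, and it is *atomic* if $C$ is a concept name.

Throughout, $\mathcal T$ is a satisfiable TBox, and consistency and entailment are relative to $\mathcal T$ unless stated otherwise. Concept and role names that do not occur in $\mathcal T$, and assertions using them, are *auxiliary*. We use the following standard properties [1, 2].

- **(P1)** Consistency and BIQ entailment are decidable in polynomial time.
- **(P2)** An ABox that maps homomorphically into a consistent ABox is consistent.
- **(P3)** An ABox is consistent iff each connected component of its non-auxiliary part is. For a consistent ABox, entailment of $C(a)$ depends only on the assertions reachable from $a$ along directed role edges. Auxiliary names that do not occur in $C$ can be ignored.
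- **(P4)** A consistent ABox has a canonical model. In it, individuals satisfy exactly the entailed concepts and are related by exactly the asserted roles, and auxiliary names hold only where asserted.

Suppose that $r$ is auxiliary, or that $C$ is an auxiliary concept name or an existential restriction on an auxiliary role. By (P4), a consistent ABox then entails $(\exists r.C)(a)$ iff it contains some $r(a,b)$ and entails $C(b)$.

We also need a local description of consistency. Let $\mathrm{sub}(\mathcal T)$ consist of $\top$, $\bot$ and the subconcepts of $\mathcal T$. For a finite set $S$ of concepts, let $\mathrm{cl}(S)$ contain the members of $\mathrm{sub}(\mathcal T)$ that subsume the conjunction of $S$ w.r.t. $\mathcal T$. A labelling $\lambda$ of individuals by subsets of $\mathrm{sub}(\mathcal T)$ is *closed* for an ABox $\mathcal B$ if, for all $a$,

$$\lambda(a)\supseteq \mathrm{cl}\big(\{A\mid A(a)\in\mathcal B\}\cup\{\exists r.C\mid r(a,b)\in\mathcal B,\ C\in\lambda(b)\}\big).$$

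The right-hand side is monotone, so iterating it yields a least closed labelling.

**Lemma 1** (folklore). *An ABox is consistent iff it has a closed labelling in which $\bot$ does not occur.*

*Proof.* Any model induces such a labelling. Conversely, if there is one, then the least closed labelling $\lambda$ avoids $\bot$. It also satisfies $\mathrm{cl}(\lambda(a))=\lambda(a)$. For each $a$, the canonical model of the conjunction of $\lambda(a)$ has an element satisfying exactly those members of $\mathrm{sub}(\mathcal T)$ that lie in $\lambda(a)$. Take the disjoint union of these models, interpret each $a$ by its element, and add the ABox assertions. By closedness and induction on concepts, no member of $\mathrm{sub}(\mathcal T)$ changes its extension. The result is a model. ∎

### 2.2 Repair Semantics

A *repair* of $\mathcal A$ is a maximal consistent subset of $\mathcal A$. A *conflict* is an inconsistent ABox whose proper subsets are consistent. We write $\mathrm{Conf}(\mathcal A)$ for the set of conflicts contained in $\mathcal A$. For a BIQ $\alpha$, we have $\mathcal A\models_{\mathrm{brave}}\alpha$ if some repair entails $\alpha$, and $\mathcal A\models_{\mathrm{AR}}\alpha$ if all repairs do.

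## 3 ABox Abduction over a Fixed TBox

We use the flat, signature-restricted hypotheses of [12]. In particular, the signature also lists the individuals that a hypothesis may mention.

**Definition 2.** Let $\mathcal S\in\{\mathrm{brave},\mathrm{AR}\}$. An *$\mathcal S$-abduction problem over $\mathcal T$* consists of an inconsistent ABox $\mathcal A$, a BIQ $\alpha$ with $\mathcal A\not\models_{\mathcal S}\alpha$, and a finite set $\Sigma$ of concept, role and individual names. A *hypothesis* is an ABox $\mathcal H$ over $\Sigma$ with $\mathcal A\cup\mathcal H\models_{\mathcal S}\alpha$. For any ABox $\mathcal H$, let

$$\mathrm{new}(\mathcal H)=|\mathrm{Conf}(\mathcal A\cup\mathcal H)\setminus\mathrm{Conf}(\mathcal A)|.$$

We call $\mathcal H$ *conflict-confining* if $\mathrm{new}(\mathcal H)=0$.

The conditions on $\mathcal A$ are promises, and all our reductions satisfy them. Note that $\mathrm{new}(\mathcal H)$ is monotone in $\mathcal H$.

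**Definition 3** (Reasoning Problems). The *existence problem* asks whether a given abduction problem has a hypothesis. The *bounded existence problem* takes a number $k$ as further input and asks for a hypothesis with $\mathrm{new}(\mathcal H)\le k$.

**Definition 4.** The *conflict width* $\mathrm{cw}(\mathcal T)\in\mathbb N\cup\{\infty\}$ is the supremum of the sizes of all conflicts. A *query extension* of $\mathcal T$ adds finitely many inclusions $C\sqsubseteq Q$, all with the same concept name $Q$ not occurring in $\mathcal T$.

For example, $\{A\sqsubseteq\bot\}$ has width 1, $\{A\sqcap B\sqsubseteq\bot\}$ has width 2, and $\{\exists r.A\sqsubseteq A,\ A\sqcap B\sqsubseteq\bot\}$ has infinite width. A query extension has the same conflicts and repairs as $\mathcal T$, since $Q$ can be interpreted as the whole domain.

**Theorem 5.** *Fix any satisfiable $\mathcal{EL}_\bot$ TBox $\mathcal T$.*

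1. *With BIQs as observations, existence and bounded existence over $\mathcal T$ have the complexity given in Table 1.*
2. *There is a query extension of $\mathcal T$ over which the same entries hold for atomic observations $Q(o)$. Each lower bound holds with a fixed set of at most two concept or role names in $\Sigma$.*

| $\mathrm{cw}(\mathcal T)$ | Semantics | Existence | $k=0$, or $k$ unary | $k$ binary |
|---|---|---|---|---|
| at most 1 | both | in P | in P | in P |
| finite, at least 2 | brave | NP | NP | NP |
| | AR | $\Sigma_2^P$ | $\Sigma_2^P$ | $\Sigma_2^P$ |
| infinite | brave | NP | $\Sigma_2^P$ | $\mathrm{NP}^{\mathrm{PP}}$ |
| | AR | $\Sigma_2^P$ | $\Sigma_2^P$ | $\mathrm{NP}^{\mathrm{PP}}$ |

**Table 1.** Complexity over a fixed TBox. All entries below the first row are completeness results.

Applying part 2 to the third example gives one TBox for which the theorem of [12] and the signature-restricted case of [14, Theorem 10] both hold in data complexity. The upper bounds for infinite width also hold when $\mathcal T$ is part of the input.

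**Remark 6.** It is decidable which case applies. By Lemma 1, inconsistency is defined by a monadic Datalog program. The width is finite iff this program is equivalent to a union of conjunctive queries, that is, iff its goal is bounded. The width is at most 1 iff the program is contained in the union of the queries given by inconsistent single assertions. Boundedness and containment are decidable for monadic Datalog [8].

## 4 Upper Bounds and Common Tools

### 4.1 Membership

**Lemma 7.** *All upper bounds in Table 1 hold.*

*Proof.* There are polynomially many assertions over $\Sigma$. If $\mathrm{cw}(\mathcal T)\le1$, every ABox has a single repair, formed by the assertions that are consistent on their own. Hence, if there is any hypothesis, the set of all such assertions over $\Sigma$ is a conflict-confining one. This set can be tested in polynomial time.

In the other cases, guess $\mathcal H$. Brave entailment is in NP and AR entailment is in coNP, which gives the bounds for existence. For finite width, $\mathrm{new}(\mathcal H)$ is computable in polynomial time, so the same bounds apply to bounded existence.

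For arbitrary width, conflicts are recognisable in polynomial time by (P1), since minimality can be tested by single deletions. Thus $\mathrm{new}$ is a #P function, and bounded existence is in $\mathrm{NP}^{\mathrm{PP}}$. For unary $k$, the condition $\mathrm{new}(\mathcal H)>k$ is in NP, as one can guess $k+1$ new conflicts. This gives $\Sigma_2^P$. ∎

Since query extensions preserve the width, this covers both parts of Theorem 5.

### 4.2 Observations — Expressing Positive Formulas

We prove the lower bounds of both parts at once by using a more convenient kind of observation. Fix a finite set $\Theta$ of $\bot$-free concepts that are satisfiable w.r.t. $\mathcal T$, called *tests*. A *test formula* $F$ is built with $\wedge$ and $\vee$ from atoms $C(a)$ with $C\in\Theta$. A consistent ABox *satisfies* $F$ if $F$ is true when exactly the entailed atoms are true. Asking that some or all repairs satisfy $F$ extends Definition 2 to test formulas.

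**Lemma 8.** *An abduction problem with a test formula can be translated in polynomial time into*

1. *a problem over $\mathcal T$ with a BIQ as observation, and*
2. *a problem with observation $Q(o)$ over a query extension that depends only on $\mathcal T$ and $\Theta$.*

*Both translations preserve $\Sigma$, the hypotheses and their new conflicts.*

*Proof.* In both cases we add an ABox $\mathcal A_F$. The names $p,q,p_C,Q$ and all individuals introduced below are new and lie outside $\Sigma$.

For (1), we define a concept $C_E$ and an individual $o_E$ for each subformula $E$. For an atom $E=C(a)$, let $C_E=C$ and $o_E=a$. If $E$ has immediate subformulas $E_1,E_2$, let $o_E$ be new and put

$$C_E=\exists p.(\exists p.C_{E_1}\sqcap\exists q.C_{E_2}).$$

For each $E$, add the tree-shaped ABox describing $C_E$, on new individuals and with root $d_E$. It is consistent by (P3), because the tests are satisfiable. For a conjunction $E$, give $o_E$ one $p$-successor, with a $p$-edge to $o_{E_1}$ and a $q$-edge to $o_{E_2}$. For a disjunction, give it two $p$-successors, linked in this way to $(o_{E_1},d_{E_2})$ and to $(d_{E_1},o_{E_2})$. The observation is $C_F(o_F)$.

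For (2), extend $\mathcal T$ by

$$\{\exists p_C.C\sqsubseteq Q\mid C\in\Theta\}\ \cup\ \{\exists p.Q\sqcap\exists q.Q\sqsubseteq Q\}.$$

Take a new $o_E$ for every subformula. For $E=C(a)$, add $p_C(o_E,a)$. For a conjunction, add $p(o_E,o_{E_1})$ and $q(o_E,o_{E_2})$. For a disjunction, add both a $p$-edge and a $q$-edge from $o_E$ to each $o_{E_i}$. The observation is $Q(o_F)$.

By (P3), no conflict meets $\mathcal A_F$, and $\mathcal A_F$ does not affect tests at the original individuals. So the repairs of $\mathcal A\cup\mathcal H\cup\mathcal A_F$ are the sets $\mathcal R\cup\mathcal A_F$, where $\mathcal R$ is a repair of $\mathcal A\cup\mathcal H$.

In (1), induction and (P4) show that $C_E(o_E)$ is entailed iff $\mathcal R$ satisfies $E$. In (2), induction shows that $Q(o_E)$ is entailed for every satisfied $E$. Interpreting $Q$ by exactly these $o_E$ turns the canonical model into a model of the extension, so no other $Q(o_E)$ is entailed. ∎

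Our reductions use finitely many tests, depending only on $\mathcal T$. We let $\Theta$ contain all of them.

### 4.3 Conflicts — Passing to Trees

A *tree* is an ABox without auxiliary assertions, together with a root, in which every individual is reachable from the root. The root is the target of no role assertion, and every other individual is the target of exactly one. A root without assertions counts as a tree.

We write $\mathcal E\to\mathcal D$ if there is a root-preserving homomorphism. The trees are *equivalent* if also $\mathcal D\to\mathcal E$, and otherwise $\mathcal E$ is *strictly weaker* than $\mathcal D$. Such homomorphisms preserve the depth of individuals. By induction on depth, there are finitely many trees of each depth up to equivalence.

A tree is *reduced* if no equivalent tree has fewer assertions. For a reduced tree $\mathcal D$ we have:

- The subtree at any individual is reduced, as otherwise it could be replaced by a smaller one.
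- The root component of any proper subset of $\mathcal D$ is strictly weaker than $\mathcal D$.
- Every homomorphism $\mathcal D\to\mathcal D$ is a permutation, since its image is an equivalent tree.

Call a tree *critical* if it is reduced and inconsistent, while all strictly weaker trees and all its subtrees at non-root individuals are consistent.

**Lemma 9.** *Every critical tree is a conflict. If $\mathrm{cw}(\mathcal T)\ge2$, some critical tree has at least two assertions. If $\mathrm{cw}(\mathcal T)=\infty$, there are critical trees of arbitrarily large depth.*

*Proof.* In a proper subset of a critical tree, the root component is strictly weaker, and each other component lies in a subtree at a non-root individual. All components are thus consistent, which proves the first statement.

Now let $\Gamma$ be any conflict. The iteration for its least closed labelling produces $\bot$ at some individual after some number $d$ of rounds. The unravelling of $\Gamma$ at that individual, cut at depth $d$, is then an inconsistent tree that maps into $\Gamma$.

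Choose an inconsistent tree of least depth that maps into $\Gamma$. Pass to strictly weaker inconsistent trees as long as possible, and then to a reduced equivalent. This process terminates because the depth never grows. The result is critical by minimality of the depth. Its image is inconsistent by (P2), and hence equals $\Gamma$.

So some critical tree has at least $|\Gamma|$ assertions. The remaining statements follow, since reduced trees of bounded depth have bounded size. ∎

## 5 Conflict Width at Least Two

Fix a critical tree $\Gamma$ with at least two assertions. Let $\gamma\in\Gamma$ be a concept assertion if there is one, and otherwise a role assertion leading to a leaf. In the latter case, that leaf occurs in no other assertion. Let $w$ be the first argument of $\gamma$, and let $\beta$ be any other assertion of $\Gamma$.

We use disjoint copies of $\Gamma$ and test for their assertions. For $\delta=A(u)$, let $C_\delta=A$. For $\delta=r(u,v)$, let $C_\delta=\exists r.M_\delta$, where $M_\delta$ is an auxiliary *marker* asserted at every copy of $v$. If $\delta'$ is a copy of $\delta$ with first argument $u'$, we write $[\delta']$ for the atom $C_\delta(u')$. The tests are satisfiable, since single assertions of $\Gamma$ are consistent.

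A proper subset of a copy, together with the markers, entails $[\delta']$ iff it contains $\delta'$. For role assertions, this follows from (P4). For concept assertions, it holds because no assertion of a conflict is entailed by the others.

**Theorem 10.** *If $\mathrm{cw}(\mathcal T)\ge2$, existence for test formulas is (1) NP-hard under brave semantics and (2) $\Sigma_2^P$-hard under AR semantics. This holds on instances that have either a conflict-confining hypothesis or no hypothesis.*

*Proof.* For (1), let $\varphi$ be a propositional formula in negation normal form. The ABox contains a copy $\Gamma_x$ for each variable $x$, with markers. Obtain $F'$ from $\varphi$ by replacing each positive literal $x$ by $\bigwedge_{\delta\in\Gamma\setminus\{\gamma\}}[\delta_x]$, and each literal $\neg x$ by $[\gamma_x]$. Take a new auxiliary concept name $B$ and a new individual $b$, and put $F=B(b)\wedge F'$ and $\Sigma=\{B,b\}$.

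The ABox is inconsistent, and none of its repairs satisfies $F$. The only candidate hypothesis is $\{B(b)\}$, which is conflict-confining. A repair omits one arbitrary assertion from each copy. It therefore satisfies exactly one of the two replacements for each variable, and all combinations occur. Thus a hypothesis exists iff $\varphi$ is satisfiable.

For (2), let $\Phi=\exists Y\forall Z\,\varphi$, with $\varphi$ in negation normal form. By conjoining a new existential variable, we may assume that $\varphi$ is not valid. The ABox $\mathcal A$ contains, with markers,

- a *full copy* $\Gamma_x$ for each $x\in Y\cup Z$, and
- an *open copy* $\Gamma'_y\setminus\{\beta'_y,\gamma'_y\}$ for each $y\in Y$.

The signature consists of the names and individuals in the omitted assertions $\beta'_y,\gamma'_y$. A hypothesis will choose an assignment in the open copies, and a repair will choose one in the full copies. The observation says that these assignments differ on $Y$ or that the latter satisfies $\varphi$.

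If $\beta$ is a role assertion, a hypothesis can connect different open copies, so we need a special test for it. Define the atom $\langle y\rangle$ as follows.

- If $\beta=A(u)$, let $\langle y\rangle=A(u'_y)$.
- If $\beta=r(u,v)$, add the auxiliary assertions $\mathit{link}(v'_y,w_y)$ to $\mathcal A$ for all $y\in Y$, and let $\langle y\rangle=(\exists r.\exists\mathit{link}.C_\gamma)(u'_y)$.

The new test is satisfiable by (P3). Obtain $\varphi^*$ from $\varphi$ by replacing the literals $x$ and $\neg x$ by $[\beta_x]$ and $[\gamma_x]$, respectively. Put

$$F=\varphi^*\ \vee\ \bigvee_{y\in Y}\Big(\big([\gamma_y]\wedge\langle y\rangle\big)\vee\big([\beta_y]\wedge[\gamma'_y]\big)\Big).$$

A repair *encodes* an assignment if it omits $\gamma_x$ for each true variable $x$ and $\beta_x$ for each false one. The ABox $\mathcal A$ is inconsistent. Its repairs satisfy no $\langle y\rangle$ and no $[\gamma'_y]$, so a repair encoding a falsifying assignment of $\varphi$ violates $F$. Hence we have a valid AR-abduction problem.

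**Claim.** *If $\Phi$ is true, there is a conflict-confining hypothesis. If $\Phi$ is false, there is no hypothesis.*

Suppose that $\sigma$ witnesses the truth of $\Phi$, and let

$$\mathcal H=\{\beta'_y\mid\sigma(y)=1\}\cup\{\gamma'_y\mid\sigma(y)=0\}.$$

Each open copy still lacks an assertion. So $\mathcal H$ is conflict-confining and lies in every repair $\mathcal R$ of $\mathcal A\cup\mathcal H$.

If $\mathcal R$ contains some $\gamma_y$ with $\sigma(y)=1$, or some $\beta_y$ with $\sigma(y)=0$, it satisfies the second part of $F$. Otherwise, we use that $\mathcal R$ contains at least one of $\beta_x,\gamma_x$ for every $x$. It then contains the assertions for all literals of some extension of $\sigma$ to $Z$, and so satisfies $\varphi^*$.

Now suppose that $\Phi$ is false, and let $\mathcal H$ be any ABox over $\Sigma$. The union $\mathcal O$ of the open copies and the auxiliary assertions is consistent. Extend it to a repair $\mathcal R'$ of $\mathcal O\cup\mathcal H$. Set $\sigma(y)=0$ if $\mathcal R'$ entails $[\gamma'_y]$, and $\sigma(y)=1$ otherwise. Extend $\sigma$ to an assignment falsifying $\varphi$.

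Since $\mathcal H$ does not touch the full copies, $\mathcal R'$ extends to a repair $\mathcal R$ of $\mathcal A\cup\mathcal H$ that encodes this assignment. By (P3), the values of the atoms $[\gamma'_y]$ do not change. So $\mathcal R$ violates $\varphi^*$ and every $[\beta_y]\wedge[\gamma'_y]$.

It remains to exclude $[\gamma_y]\wedge\langle y\rangle$. Let $\widehat{\mathcal R}$ be $\mathcal R$ together with its entailed concept assertions, which is still consistent. For each $y$ with $\sigma(y)=0$, there is a homomorphism $h_y$ from $\Gamma\setminus\{\beta\}$ into $\widehat{\mathcal R}$. It is the map onto the copy $\Gamma'_y$, except that, if $\gamma$ is a role assertion, its leaf goes to a witness of $[\gamma'_y]$.

Assume that $[\gamma_y]\wedge\langle y\rangle$ holds. Then $\sigma(y)=0$.

- If $\beta$ is a concept assertion, $h_y$ maps all of $\Gamma$ into $\widehat{\mathcal R}$.
- If $\beta=r(u,v)$, then (P4) gives some $x\in Y$ such that $r(u'_y,v'_x)\in\mathcal R$ and $[\gamma_x]$ holds. Hence $\sigma(x)=0$. Map the subtree of $\Gamma$ at $v$ by $h_x$, and the rest by $h_y$. This again maps all of $\Gamma$ into $\widehat{\mathcal R}$.

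Both cases contradict (P2). Thus $\mathcal R$ violates $F$, which proves the claim and the theorem. ∎

Since the positive instances have conflict-confining hypotheses, these lower bounds apply in every column of Table 1.

## 6 Infinite Conflict Width

We first show that any TBox of infinite width can represent the simple paths of a directed graph as its conflicts. We then build a graph in which the paths created by additional edges count satisfying assignments.

### 6.1 From Paths to Conflicts

Let $G$ be a loop-free digraph with distinct vertices $s,t$, where $s$ has no incoming and $t$ no outgoing edge. Suppose we are given a role name $r$ and trees $\mathcal U,\mathcal P,\mathcal V$. The first two have a distinguished *exit* individual, which may be the root.

The ABox $\mathcal A_G$ contains a separate tree $\mathcal B_v$ for each vertex $v$. This is a copy of $\mathcal U$ for $v=s$, of $\mathcal V$ for $v=t$, and of $\mathcal P$ otherwise. For each edge $(v,w)$, it also contains

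$$\kappa(v,w)=r\big(\mathrm{exit}(\mathcal B_v),\mathrm{root}(\mathcal B_w)\big).$$

For a path $\pi$, let $\Gamma_\pi$ consist of the trees of its vertices and the assertions of its edges.

**Lemma 11.** *If $\mathrm{cw}(\mathcal T)=\infty$, one can choose $r,\mathcal U,\mathcal P,\mathcal V$ such that, for every such $G$, the map $\pi\mapsto\Gamma_\pi$ is a bijection from the simple $s$–$t$ paths of $G$ to $\mathrm{Conf}(\mathcal A_G)$. Moreover, $\exists r.\top$ is satisfiable.*

*Proof.* Let $\mathrm{tp}(\mathcal D)$ be the root label in the least closed labelling of a tree $\mathcal D$. Let $\mathrm{tp}^-(\mathcal D)$ be the union of $\mathrm{tp}(\mathcal E)$ over all strictly weaker trees $\mathcal E$. Closed labellings can be pulled back along homomorphisms, so $\mathrm{tp}^-(\mathcal D)\subseteq\mathrm{tp}(\mathcal D)$.

By Lemma 9 and the pigeonhole principle, some critical tree $\Gamma$ has a branch containing distinct assertions $r(a_1,b_1)$ and $r(a_2,b_2)$, in this order, such that the subtrees $\mathcal D_i$ at $b_i$ satisfy

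$$\mathrm{tp}(\mathcal D_1)=\mathrm{tp}(\mathcal D_2)=:\tau,\qquad \mathrm{tp}^-(\mathcal D_1)=\mathrm{tp}^-(\mathcal D_2)=:\tau^-.$$

Deleting these two assertions splits $\Gamma$ into a top part $\mathcal U$ with exit $a_1$, a middle part $\mathcal P$ with root $b_1$ and exit $a_2$, and $\mathcal V=\mathcal D_2$. As $\{r(a_1,b_1)\}$ is a proper subset of a conflict, $\exists r.\top$ is satisfiable.

Let $\mathcal W$ be a subset of $\mathcal U$ or of $\mathcal P$, and let $\theta\subseteq\mathrm{sub}(\mathcal T)$. Write $\lambda_{\mathcal W,\theta}$ for the least labelling of that part that is closed for $\mathcal W$ when the exit has an extra $r$-successor with fixed label $\theta$. Write $\mathrm{tp}_{\mathcal W}(\theta)$ for its root label. Both are monotone in $\mathcal W$ and $\theta$.

**Claim.**

- (a) $\mathrm{tp}_{\mathcal P}(\tau)=\tau$ and $\bot\in\mathrm{tp}_{\mathcal U}(\tau)$. In the least closed labelling of $\Gamma$, only the root carries $\bot$.
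- (b) If $\mathcal W\subsetneq\mathcal P$, then $\mathrm{tp}_{\mathcal W}(\tau)\subseteq\tau^-$. If $\mathcal W\subsetneq\mathcal U$, then $\bot\notin\mathrm{tp}_{\mathcal W}(\tau)$. For a proper subset of $\mathcal V$, the least root label is contained in $\tau^-$.
- (c) $\mathrm{tp}_{\mathcal P}(\tau^-)\subseteq\tau^-$ and $\bot\notin\mathrm{tp}_{\mathcal U}(\tau^-)$.

Labels in a tree are computed bottom-up, so (a) follows from criticality and the choice of the $\mathcal D_i$. The labels in (b) are those of the root components of proper subsets of $\mathcal D_1$, $\Gamma$ and $\mathcal D_2$. These three trees are reduced, so the components are strictly weaker, and (b) follows.

For (c), let $\mathcal E_1,\dots,\mathcal E_n$, with $n\ge0$, represent all trees strictly weaker than $\mathcal D_2$ up to equivalence. Form a tree $\mathcal E$ by attaching disjoint copies of them to the exit of $\mathcal P$ with $r$-edges. The closure condition depends only on the union of the labels of the $r$-successors, so $\mathrm{tp}(\mathcal E)=\mathrm{tp}_{\mathcal P}(\tau^-)$.

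There is a homomorphism $g:\mathcal E\to\mathcal D_1$ that fixes $\mathcal P$ and maps each $\mathcal E_i$ into $\mathcal D_2$. Suppose there were also some $h:\mathcal D_1\to\mathcal E$. Then $gh$ is a permutation, so $(gh)^j$ is the identity for some $j\ge1$. For $h'=h(gh)^{j-1}$, the composition $gh'$ is the identity. Hence $h'(b_2)$ is the root of some $\mathcal E_i$. This gives $\mathcal D_2\to\mathcal E_i$, a contradiction.

So $\mathcal E$ is strictly weaker than $\mathcal D_1$, and $\mathrm{tp}(\mathcal E)\subseteq\tau^-$. The same argument with $\Gamma,\mathcal U,\mathcal D_1$ in place of $\mathcal D_1,\mathcal P,\mathcal D_2$ proves the second half of (c). This establishes the claim.

By (a), $\Gamma_\pi$ is inconsistent for every simple $s$–$t$ path $\pi$. Let $\mathcal B\subseteq\mathcal A_G$ contain none of these sets. We show that $\mathcal B$ is consistent.

Call a vertex $v$ *live* if $\Gamma_\pi\subseteq\mathcal B$ for some path $\pi$ from $v$ to $t$, possibly of length zero. Then $s$ is not live. For $v\ne t$, put $\theta_v=\tau$ if $\mathcal B$ contains $\kappa(v,w)$ for a live $w$, and $\theta_v=\tau^-$ otherwise. Label $\mathcal B_v$ by $\lambda_{\mathcal B\cap\mathcal B_v,\theta_v}$. Label $\mathcal B_t$ by the least closed labelling for $\mathcal B\cap\mathcal B_t$.

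For $v\ne s$, the root label of $\mathcal B_v$ is contained in $\tau$. If $v$ is not live, then $\mathcal B_v\not\subseteq\mathcal B$ or $\theta_v=\tau^-$, so by (b) and (c) that label is contained in $\tau^-$. Thus every $\kappa(v,w)\in\mathcal B$ points to a label contained in $\theta_v$, and the combined labelling is closed for $\mathcal B$.

By monotonicity and (a), $\bot$ can occur only at the root of $\mathcal B_s$. Since $s$ is not live, (b) and (c) exclude this as well. By Lemma 1, $\mathcal B$ is consistent.

Finally, distinct simple $s$–$t$ paths have incomparable edge sets. So the sets $\Gamma_\pi$ are distinct and are exactly the conflicts. ∎

### 6.2 Enforcing Forbidden Pairs

A *network* is a loop-free digraph $N$ with distinct vertices $s_0,t_0$ and $m\ge1$ disjoint pairs $\{e_j^0,e_j^1\}$ of edges. A simple $s_0$–$t_0$ path is *legal* if it uses at most one edge of each pair. Its *weight* is $2^n$, where $n$ is the number of pairs from which it uses no edge.

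We turn $N$ into a digraph $N^\times$ using a contracted form of the switch from [10]. Delete all paired edges. Add new vertices $s,a_0,\dots,a_m,b_0,\dots,b_m$, put $t=a_0$, and add the edges $s\to b_0$, $b_m\to s_0$ and $t_0\to a_m$. For $1\le j\le m$ and $i\in\{0,1\}$, where $e_j^i=(v,w)$, add new vertices $c_j^i,d_j^i,f_j^i$ and the paths

$$b_{j-1}\to c_j^i\to d_j^i\to b_j,\qquad a_j\to f_j^i\to c_j^{1-i}\to a_{j-1},\qquad v\to d_j^i\to f_j^i\to w.$$

Adding an unpaired edge to $N$ just adds the same edge to $N^\times$.

**Lemma 12.** *Every simple $s$–$t$ path of $N^\times$ that visits a vertex of $N$ projects to a legal path of $N$ that uses the same unpaired edges of $N$. The number of paths projecting to a given legal path equals its weight.*

*Proof.* Split the path at a vertex of $N$ into a first and a second part, which share only that vertex. The first part starts with $s,b_0$, and the second ends in $a_0$. Suppose inductively that we have traced the first part forwards to $b_{j-1}$ and the second backwards to $a_{j-1}$.

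1. The successor of $b_{j-1}$ is $c_j^i$ for some $i=:i_j$. The predecessor of $a_{j-1}$ is therefore $c_j^{1-i}$.
2. The out-neighbours of $c_j^i$ are $a_{j-1}$ and $d_j^i$, so the first part continues to $d_j^i$.
3. The in-neighbours of $c_j^{1-i}$ are $b_{j-1}$ and $f_j^i$, so the second part comes from $f_j^i$.
4. The out-neighbours of $d_j^i$ are $f_j^i$ and $b_j$, so the first part continues to $b_j$.
5. The in-neighbours of $f_j^i$ are $d_j^i$ and $a_j$, so the second part comes from $a_j$.

After $m$ steps, what remains is a path from $s_0$ to $t_0$. The only new vertices still available are $d_j^{1-i_j}$ and $f_j^{1-i_j}$, and they merely subdivide $e_j^{1-i_j}$. The remainder is thus a simple path of $N$ that avoids every $e_j^{i_j}$.

Conversely, each choice of $i_1,\dots,i_m$ and of such a path yields exactly one simple $s$–$t$ path. A legal path determines $i_j$ if it uses an edge of pair $j$, and leaves both values possible otherwise. ∎

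The lemma says nothing about paths that avoid $N$. In our reduction these will be conflicts of the original ABox, so they are not counted.

### 6.3 The Reduction

**Theorem 13.** *Let $\mathrm{cw}(\mathcal T)=\infty$. Under both brave and AR semantics, bounded existence for test formulas is $\Sigma_2^P$-hard for $k=0$ and $\mathrm{NP}^{\mathrm{PP}}$-hard for binary $k$.*

*Proof.* Let $\varphi(Y,Z)$ be a 3-CNF with $Y\neq\emptyset$. For an assignment $\sigma$ to $Y$, let $\#\varphi(\sigma)$ be the number of its satisfying extensions. We reduce from the following question: given $\varphi$ and $k_0$, is there a $\sigma$ with $\#\varphi(\sigma)\le k_0$?

For $k_0=0$, this is the $\Sigma_2^P$-complete validity problem for $\exists\forall$-formulas with a 3-DNF matrix [20]. For binary $k_0$, it is $\mathrm{NP}^{\mathrm{PP}}$-hard. Indeed, the $\mathrm{NP}^{\mathrm{PP}}$-complete problem E-MAJSAT [17] asks whether some assignment to $Y$ makes a formula $\psi(Y,Z')$ true for more than half of the assignments to $Z'$, where we may assume $Z'\neq\emptyset$. Translate $\neg\psi$ into 3-CNF with uniquely determined gate variables, add these to $Z'$ to form $Z$, and take $k_0=2^{|Z'|-1}-1$.

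*The network.* Introduce one *block* for each variable and each clause, $L$ in total. The *options* of a variable block are the two literals of that variable. The options of a clause block are the satisfying assignments to the variables of that clause. Options of different blocks *clash* if they disagree on a variable. Satisfying assignments of $\varphi$ correspond bijectively to clash-free choices of one option per block.

Take vertices $s_0=h_0,h_1,\dots,h_L=t_0$, and proceed as follows. All paths introduced have private inner vertices and are long enough for the pairs to be disjoint.

1. For each option of block $i$, add a path from $h_{i-1}$ to $h_i$, called its *route*. For any two clashing options, pair an edge of one route with an edge of the other.
2. On the route of each literal $\ell$ over $Y$, reserve an unpaired edge $(u_\ell,w_\ell)$ between inner vertices. Call it *optional*.
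3. Add a vertex $g$. For each such $\ell$, add a path $I_\ell$ from $g$ to $u_\ell$ and a path $O_\ell$ from $w_\ell$ to $t_0$. Pair an edge of $I_\ell$ with an edge of $O_\ell$. Pair another edge of $I_\ell$ with the route edge leaving $w_\ell$, and another edge of $O_\ell$ with the route edge entering $u_\ell$.
4. Pair further route edges with new isolated edges until all routes have the same number $d$ of paired edges. Add pairs of isolated edges, if necessary, so that the number $m$ of pairs is at least $Ld$. Put $\mu=2^{m-Ld}$ and $k=\mu k_0$.
5. Connect $s_0$ to $g$ by a chain of $n\geq1$ diamonds with $2^n>k$, where a diamond consists of two parallel paths of length two. These edges are unpaired.

The construction takes polynomial time, and $k_0=0$ gives $k=0$. Let $N_0$ be the network with all optional edges removed. Let $N_\sigma$ be $N_0$ together with the optional edges of the literals true under $\sigma$.

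**Claim 1.** *(a) The legal paths of $N_\sigma$ have total weight $\mu\cdot\#\varphi(\sigma)$, and each uses an optional edge. (b) If an unpaired edge $(u_\ell,w_{\ell'})$ with $\ell\ne\ell'$ is added to $N_0$, more than $k$ legal paths use it.*

For (a), a path through $I_\ell$ must continue to $w_\ell$, and then along the route or along $O_\ell$. Both are illegal by step 3. Symmetrically, no legal path uses $O_\ell$. So the legal paths are exactly the clash-free choices of routes that agree with $\sigma$. Each uses an optional edge and meets exactly $Ld$ pairs, so it has weight $\mu$. For (b), take any path through the diamonds, followed by $I_\ell$, the added edge and $O_{\ell'}$.

*The abduction problem.* Let $G=N_0^\times$, and take $\mathcal A_G$ from Lemma 11. Obtain $\mathcal A$ by asserting an auxiliary concept name $M$ at the roots of $\mathcal B_{b_0}$ and of all $\mathcal B_{w_\ell}$. Let $\Sigma$ consist of $r$, the exits of the $\mathcal B_{u_\ell}$ and the roots of the $\mathcal B_{w_\ell}$. Writing $[v]$ for the atom $(\exists r.M)(\mathrm{exit}(\mathcal B_v))$, we use the observations

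$$F_{\mathrm{brave}}=\bigwedge_{y\in Y}\big([u_y]\vee[u_{\neg y}]\big),\qquad F_{\mathrm{AR}}=[s]\vee F_{\mathrm{brave}}.$$

Put $\gamma=\kappa(s,b_0)$. For any $\mathcal H$ over $\Sigma$, a repair of $\mathcal A\cup\mathcal H$ satisfies $[s]$ iff it contains $\gamma$. The path $\pi_0=s,b_0,c_1^0,a_0$ gives a conflict $\Gamma_{\pi_0}$, so $\mathcal A$ is inconsistent.

Let $\mathcal H_\sigma=\{\kappa(u_\ell,w_\ell)\mid \ell\text{ is true under }\sigma\}$. By Lemma 11, the conflicts created by adding edge assertions correspond to the simple $s$–$t$ paths that use an added edge. Lemma 12 and Claim 1 therefore give

$$\mathrm{new}(\mathcal H_\sigma)=\mu\cdot\#\varphi(\sigma),\qquad \mathrm{new}(\{\kappa(u_\ell,w_{\ell'})\})>k\quad\text{for }\ell\ne\ell'.\tag{$*$}$$

**Claim 2.** *Under either semantics, $\#\varphi(\sigma)\le k_0$ for some $\sigma$ iff there is a hypothesis $\mathcal H$ with $\mathrm{new}(\mathcal H)\le k$.*

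"$\Longrightarrow$": By $(*)$, we have $\mathrm{new}(\mathcal H_\sigma)\le k$. Every conflict of $\mathcal A\cup\mathcal H_\sigma$ contains $\gamma$, because $s$ has only one outgoing edge. Hence $(\mathcal A\cup\mathcal H_\sigma)\setminus\{\gamma\}$ is a repair, and it is the only repair without $\gamma$. It satisfies $F_{\mathrm{brave}}$, and all other repairs satisfy $[s]$. So $\mathcal H_\sigma$ is a hypothesis in both cases.

"$\Longleftarrow$": Some repair of $\mathcal A\cup\mathcal H$ satisfies $F_{\mathrm{brave}}$. For brave semantics, this is the definition. For AR semantics, extend the consistent set $\Gamma_{\pi_0}\setminus\{\gamma\}$ to a repair. That repair omits $\gamma$, so it satisfies $F_{\mathrm{AR}}$ only through $F_{\mathrm{brave}}$.

By (P4), for each $y\in Y$ the hypothesis thus contains some $\kappa(u_\ell,w_{\ell'})$ with $\ell\in\{y,\neg y\}$. Monotonicity of $\mathrm{new}$ and $(*)$ force $\ell'=\ell$. So $\mathcal H\supseteq\mathcal H_\sigma$ for some $\sigma$, and

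$$\mu\cdot\#\varphi(\sigma)\le\mathrm{new}(\mathcal H)\le\mu k_0.$$

This proves Claim 2. The last argument also shows that the empty ABox is not a hypothesis, so the abduction problem satisfies its promise. ∎

*Proof of Theorem 5.* Lemma 7 gives the upper bounds. Theorems 10 and 13 give the lower bounds for test formulas. Each reduction uses a fixed set of at most two concept or role names in $\Sigma$, and its tests depend only on $\mathcal T$. The two translations of Lemma 8 now yield the two parts of the theorem. ∎

## 7 Conclusion and Future Work

**Summary.** For a fixed satisfiable $\mathcal{EL}_\bot$ TBox and BIQs as observations, conflict width determines the complexity of signature-based abduction under brave and AR semantics. One conflict with two or more assertions already forces the complexity previously known for the whole logic. Conflicts of unbounded size make a bound on new conflicts costly, up to $\mathrm{NP}^{\mathrm{PP}}$-completeness. The same bounds are attained in data complexity for atomic observations over a query extension.

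**Future Work.** We have not classified atomic observations over a TBox that may not be extended. That problem can be easier, since the TBox may be unable to combine facts in deriving an observation.

Inverse roles also call for a finer criterion. For $\{\exists r.A\sqsubseteq A,\ \exists r^-.A\sqsubseteq A,\ A\sqcap B\sqsubseteq\bot\}$, the conflicts are undirected simple paths. Whether an edge lies on such a path is decidable in polynomial time, so conflict-confinement is tractable here despite the infinite width. A classification for $\mathcal{ELI}_\bot$ remains open.
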